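# Approximating the minimal empirical risk with weak interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the minimal empirical risk of a class can be approximated, uniformly in the sample, by a function with weak interactions of strength $b$. For binary classifiers the best error is of order $1/b$, $(\ln b)/b$ or $1$, according to whether the Littlestone dimension, only the VC dimension, or neither is finite. The worst case in VC dimension $d$ is of order $(d/b)\ln(b/d)$. It is attained by the log-probability that a random subsample can be fitted without error, whereas every form of penalized minimization fails unless the Littlestone dimension is finite. For real-valued classifiers the error is given, up to logarithmic factors, by a Legendre transform of the Rademacher complexity.

## 1 Introduction

A basic statistic in learning is the smallest average loss which a class of models achieves on the data. Let $\mathcal F$ be a nonempty class of loss functions $\phi:\mathcal X\to[0,1]$. For a sample $\mathbf x\in\mathcal X^n$ put
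$$
\bar\phi(\mathbf x)=\frac1n\sum_{i=1}^n\phi(x_i),\qquad L(\mathbf x)=L_{\mathcal F}(\mathbf x)=\inf_{\phi\in\mathcal F}\bar\phi(\mathbf x).
$$
If $\mathcal F$ has one element, the minimal empirical risk $L$ is a sample mean. With two elements it can already behave differently: if they have the same true risk, its limiting distribution need not be normal.

Maurer and Pontil (2018) identified a class of nonlinear statistics which do behave like sample means. For $f:\mathcal X^n\to\mathbb R$ let $D^k_{y,y'}f(\mathbf x)$ be the value of $f$ with $y$ in the $k$-th argument minus its value with $y'$ there.

**Definition.** The function $f$ has *$(a,b)$-weak interactions* if, for all $k\ne l$ and all values of the arguments,
$$
|D^k_{y,y'}f|\le a/n\qquad\text{and}\qquad |D^l_{z,z'}D^k_{y,y'}f|\le b/n^2 .
$$
In terms of their seminorms these conditions read $M(f)\le a/n$ and $J(f)\le b/n$.

For such functions they give variance estimates, an empirical Bernstein inequality and bounds on normal approximation. The minimal empirical risk satisfies the first condition with $a=1$, but the second in general only with $b=2n$, which is too large for these results. Two of their examples, the Gibbs algorithm and $\ell_2$-regularization, are softened forms of empirical risk minimization. In both they observe that a tighter fit to the sample is paid for by larger interaction parameters.

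What is the best possible trade-off? For which classes is there a trade-off at all, and is regularization the right way to achieve it?

To make these questions precise we define
$$
\mathcal E_n(b)=\inf\{\|f-L\|_\infty:\ J(f)\le b/n\},\qquad \mathcal E(b)=\sup_{n\ge2}\mathcal E_n(b).
$$
We put no condition on $M(f)$, which makes the lower bounds stronger. All the functions in our upper bounds have $a\le18$.

We know of no earlier study of $\mathcal E$, but two bounds follow from standard constructions. For a finite class the Gibbs free energy gives $\mathcal E(b)\le(\ln|\mathcal F|)/b$. For an infinite class one can average $L$ over all subsamples of size $m$. This U-statistic has $(1,2m)$-weak interactions, and in VC dimension $d$ it gives $\mathcal E(b)=O(\sqrt{d/b})$.

We show that the correct worst-case order is $(d/b)\ln(b/d)$, essentially the square of the last bound (Theorems 1 and 2). Penalized minimization cannot achieve this. Even for thresholds on the line its error stays above a universal constant, however large $b$ is (Theorem 3). Together these results give the order of $\mathcal E$ for every class of binary classifiers (Corollary 4). For real-valued classifiers we determine $\mathcal E$ up to logarithmic factors (Theorem 7). The main tool there is a lemma which allows the regularizer to depend on a subsample of the data.

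Section 2 states the results and Section 3 applies them to some familiar classes. The proofs and a table of notation are collected in an appendix.

## 2 Bounds on the approximation error

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf x_S=(x_i)_{i\in S}$. A *$p$-random* set $A\subseteq[n]$ contains each index independently with probability $p$. The letter $C$ denotes universal constants, which may change from line to line. All our bounds hold for every sample, and expectations refer only to finitely many auxiliary random choices, so no measurability assumptions are needed.

The lower bounds concern *classification*. Here $\mathcal X=\mathcal Z\times\{-1,1\}$, $\mathcal H$ is a set of classifiers $h:\mathcal Z\to[-1,1]$, and $\mathcal F$ consists of the losses
$$
\phi_h(z,y)=(1-yh(z))/2 .
$$
We call $\mathcal H$ *binary* if its members take only the values $\pm1$. Then $\phi_h$ is the 0-1 loss, and $\mathcal F$ has the same VC dimension as $\mathcal H$.

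A *tree* of depth $k$ is a family of points $z_t(\xi_1,\dots,\xi_{t-1})\in\mathcal Z$, where $t\le k$ and $\xi\in\{-1,1\}^k$. A binary class *shatters* the tree if for every $\xi$ it contains some $h$ with $h(z_t(\xi_1,\dots,\xi_{t-1}))=\xi_t$ for all $t$. Let $\lambda(N)$ be the largest depth of a shattered tree with at most $N$ distinct points. Then $\lambda_\infty=\sup_N\lambda(N)$ is the dimension introduced by Littlestone (1988).

A shattered set gives a shattered tree, and a tree of depth $k$ has $2^k-1$ nodes. So, if $d$ is the VC dimension,
$$
\lambda(N)\ge\min\{d,\lfloor N\rfloor\},\qquad \lambda(N)\ge\min\{\lambda_\infty,\lfloor\log_2(N+1)\rfloor\}. \tag{1}
$$

### 2.2 A free energy without a prior

Suppose that the losses take values in $\{0,1\}$. Given $\mathbf x$, call $S\subseteq[n]$ *realizable* if some $\phi\in\mathcal F$ vanishes at all $x_i$ with $i\in S$. Fix $\beta>0$, let $A$ be $p$-random with $p=1-e^{-\beta/n}$, and define
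$$
Z(\mathbf x)=\Pr\{A\text{ is realizable}\},\qquad f_\beta(\mathbf x)=-\frac1\beta\ln Z(\mathbf x).
$$
A fixed $\phi$ vanishes on $\mathbf x_A$ with probability $e^{-\beta\bar\phi(\mathbf x)}$. The Gibbs partition function is the sum of the probabilities of these events, while $Z$ is the probability of their union. The union makes sense for infinite classes and requires no prior.

Let $\mathcal F(\mathbf x_S)$ be the set of vectors $(\phi(x_i))_{i\in S}$ with $\phi\in\mathcal F$.

**Theorem 1.** *For every $\{0,1\}$-valued class $\mathcal F$, every $n$ and every $\beta>0$, the function $f_\beta$ has $(1,5\beta/2)$-weak interactions, and*
$$
0\le L(\mathbf x)-f_\beta(\mathbf x)\le\frac1\beta\ln E\,|\mathcal F(\mathbf x_A)| .
$$
*If $\mathcal F$ has VC dimension $d$ with $1\le d\le\beta$, the right side is at most $(d/\beta)\ln(e\beta/d)$. In particular*
$$
\mathcal E(b)\le\frac{5d}{2b}\ln\frac{2eb}{5d}\qquad\text{for }b\ge5d/2 .
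$$

See Section 5.1 for the proof. The interaction bound uses only that subsets of realizable sets are realizable. The error bound is a version of the ghost-sample argument of Vapnik and Chervonenkis (1971), as used for $\epsilon$-nets by Haussler and Welzl (1987). The complexity of the class is measured on about $\beta$ points, however large $n$ is.

Whenever $f_\beta$ is measurable, the results of Maurer and Pontil (2018) apply to it with parameters which do not depend on the class. For example, if the standard deviation of $f_\beta(\mathbf X)$ is of order $n^{-1/2}$, its Wasserstein distance to normality is $O((1+\beta)/\sqrt n)$.

### 2.3 A lower bound

The logarithm in Theorem 1 comes from the growth function. In bounds on uniform convergence the corresponding logarithm can be removed by chaining. Here it is necessary.

**Theorem 2.** *For every binary class, every $b>0$ and every even $n\ge b$,*
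$$
\mathcal E_n(b)\ge\frac{3\,\lambda(b/2)}{16\,b}.
$$

The proof, in Section 5.2, follows a random path down a shattered tree, as in the lower bounds for online learning of Ben-David, Pál and Shalev-Shwartz (2009). The sample has room for only $b/2$ points of sufficient weight, and this is why $\lambda(b/2)$ appears in place of $\lambda_\infty$. Section 3.2 shows that Theorems 1 and 2 match for halfspaces, in both $d$ and $b$.

### 2.4 Penalized minimization

Call $f$ a *penalized minimum* if
$$
f(\mathbf x)=\inf_{w\in\mathcal W}\Big\{\frac1n\sum_{i=1}^n\psi_w(x_i)+\Omega(w)\Big\}
$$
for some set $\mathcal W$, real functions $\psi_w$ on $\mathcal X$ and a real penalty $\Omega$. These may depend on $n$ and need not be related to $\mathcal F$. The optimal value of an $\ell_2$-regularized problem has this form, with any surrogate loss. So does the Gibbs free energy with any prior, where $w$ is a posterior and $\Omega$ is a multiple of the relative entropy.

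Define $\mathcal E^{\rm pen}(b)$ like $\mathcal E(b)$, with $f$ restricted to penalized minima.

**Theorem 3.** *For every binary class and every $b\ge4$,*
$$
\frac3{256}\min\Big\{1,\frac{\lambda_\infty}b\Big\}\le\mathcal E^{\rm pen}(b)\le C\min\Big\{1,\frac{\lambda_\infty}b\Big\}.
$$
*The upper bound is achieved by functions with $(1,b)$-weak interactions.*

This is proved in Section 5.3 by adapting known methods. Smoothing by penalization is due to Nesterov (2005). Its connection with online learning appears in Srebro, Sridharan and Tewari (2011) and Abernethy et al. (2014). The construction of a smooth function as a supremum over martingales goes back to Pisier (1975), and we combine it with a bound of Alon et al. (2021). Livni and Moran (2020) found a related limitation of fixed priors for thresholds.

**Corollary 4.** *Let $\mathcal H$ be a binary class with at least two elements and VC dimension $d$. As $b\to\infty$,*
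$$
\mathcal E(b)=\begin{cases}\Theta(1/b)&\text{if }\lambda_\infty<\infty,\\ \Theta((\ln b)/b)&\text{if }d<\infty\text{ and }\lambda_\infty=\infty,\\ \Theta(1)&\text{if }d=\infty.\end{cases}
$$
*In the first case $\mathcal E(b)$ is within universal constant factors of $\lambda_\infty/b$ as soon as $b\ge2^{\lambda_\infty+1}$.*

*Proof.* The upper bounds are given by Theorem 3, by Theorem 1 and by the constant function $1/2$. The lower bounds follow from Theorem 2 and (1). ∎

In the middle case weak interactions approximate $L$ arbitrarily well, while penalized minima do not.

### 2.5 Real-valued losses

An obvious way around Theorem 3 is to choose the regularizer after looking at a random subsample. Dagan and Feldman (2020) construct uniformly stable learners in this way. They use a subsample to select a finite cover of the class, run the Gibbs algorithm on the cover, and average over the subsample. Their construction is the closest predecessor of the one below.

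Uniform stability, however, is a condition on first differences. For second differences, the direct estimate of an average over subsamples of size $m$ contains $m^2$ times the error of the individual approximations. This is too large for our purpose. The following lemma uses a nonlinear mean, whose interactions do not depend on that error at all.

**Lemma 5 (Gluing).** *Let $\beta>0$ and $0<m\le n/4$, and let $A$ be $(m/n)$-random. Suppose that for every $S\subseteq[n]$ and $\mathbf u\in\mathcal X^S$ we are given a function $g_{S,\mathbf u}:\mathcal X^n\to\mathbb R$ with $(a,b)$-weak interactions. Put $g_S(\mathbf x)=g_{S,\mathbf x_S}(\mathbf x)$ and $a'=a+8m/\beta$. Then there is a function $f$ with $(a',\,b+4\beta a'^2)$-weak interactions such that, for all $\mathbf x$,*
$$
-\frac1\beta\ln E\,e^{-\beta g_A(\mathbf x)}\le f(\mathbf x)\le\frac1\beta\ln E\,e^{\beta g_A(\mathbf x)} .
$$

Nothing is assumed about the dependence of $g_{S,\mathbf u}$ on $S$ and $\mathbf u$. The proof, in Section 5.4, takes a harmonic mean inside an arithmetic mean. The inner mean is a soft relative of the operations on subsamples which limit sensitivity in differential privacy (see Cummings and Durfee, 2020).

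We apply the lemma at every scale. Let $N_{\mathcal F}(\alpha,t)$ be the smallest number $N$ with the following property: for any $t$ points of $\mathcal X$, the class can be partitioned into at most $N$ cells, such that two functions in the same cell differ by at most $\alpha$ at each of these points.

**Theorem 6.** *Let $\mathcal F$ be any $[0,1]$-valued class, $b>0$, and $r\ge1$ an integer. Let $H_1,\dots,H_r$ be positive numbers with $\ln N_{\mathcal F}(2^{-j-3},\lceil2^rb\rceil)\le H_j$. Then for every $n$ there is a function $f$ with $(18,b)$-weak interactions and*
$$
\|f-L\|_\infty\le2^{-r-1}+\frac Cb\Big(\sum_{j=1}^r2^{-j}\sqrt{H_j}\Big)^2 .
$$

The proof is in Section 5.5. Cesa-Bianchi and Lugosi (1999) nest exponential weights along a fixed sequence of covers. Here the class need not have any finite cover on all of $\mathcal X$, and the covers have to be read off the sample.

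The sum in Theorem 6 is of Dudley's type, which suggests a comparison with Rademacher averages. With independent uniform signs $\xi_i$ let
$$
R_m=\sup_{\mathbf x\in\mathcal X^m}E\sup_{\phi\in\mathcal F}\frac1m\sum_{i=1}^m\xi_i\phi(x_i),\qquad R^*(b)=\sup_{m\ge1}\Big(R_m-\frac bm\Big).
$$

**Theorem 7.** *For every $[0,1]$-valued class and every $b\ge3$,*
$$
\mathcal E(b\ln^4b)\le C\big(R^*(b)+1/b\big).
$$
*In classification, with any set of $[-1,1]$-valued classifiers, we also have $\mathcal E(b)\ge R^*(b)/2$ for every $b>0$.*

The proof is in Section 5.6. It follows that in classification $\mathcal E(b)\to0$ if and only if $R_m\to0$, that is, if and only if the class obeys a distribution-free uniform law of large numbers. Some logarithmic loss is unavoidable. For thresholds $R^*(b)$ is of order $1/b$, while $\mathcal E(b)$ is of order $(\ln b)/b$.

## 3 Examples

### 3.1 Finite classes and the Gibbs algorithm

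For a finite $\{0,1\}$-valued class the union bound gives
$$
-\frac1\beta\ln\sum_{\phi\in\mathcal F}e^{-\beta\bar\phi}\le f_\beta\le L .
$$
So on every sample $f_\beta$ is at least as accurate as the Gibbs free energy at the same temperature. For the two constant classifiers, and a sample with a fraction $t$ of positive labels, $Z=e^{-\beta t}+e^{-\beta(1-t)}-e^{-\beta}$.

### 3.2 Halfspaces

For affine halfspaces in $\mathbb R^d$, the quantity $Z$ is the probability that a random subsample is linearly separable. The VC dimension is $d+1$.

Consider the points $je_i$, where $e_1,\dots,e_d$ is the standard basis and $1\le j\le2^q-1$. The classifiers $z\mapsto\operatorname{sign}(\sum_iz_i/\theta_i-1)$, with $\theta_i\in\{1/2,3/2,\dots\}$, act as independent thresholds on the $d$ axes. Binary search on one axis after another gives a shattered tree of depth $dq$. Hence $\lambda(b/2)\ge d\lfloor\log_2(1+b/(2d))\rfloor$ and $\lambda_\infty=\infty$. For $b\ge5d$, Theorems 1 to 3 give, with universal constants,
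$$
\mathcal E(b)=\Theta\Big(\frac db\ln\frac bd\Big),\qquad\text{while}\qquad\mathcal E^{\rm pen}(b)\ge\frac3{256}.
$$

### 3.3 Voting classifiers and Lipschitz functions

If $R_m\le\sqrt{K/m}$ for all $m$, then $R^*(b)\le K/(4b)$, and Theorem 7 gives
$$
\mathcal E(b)\le C(K+1)\frac{\ln^4b}b\qquad\text{for }b\ge5 .
$$
This covers any $[0,1]$-valued $\rho$-Lipschitz function of the margin of a convex combination of base classifiers with VC dimension $d$. In that case $K=C\rho^2d$. The loss need not be convex.

Slower rates also occur. Let $\mathcal H$ consist of the 1-Lipschitz functions from $[0,1]^q$ to $[-1,1]$, with $q\ge3$. The classical entropy estimate permits $H_j$ of order $2^{jq}$ in Theorem 6, and we take $2^r$ of order $b^{1/(q-1)}$. In the other direction, a grid of $m$ points shows that $R_m$ is at least of order $m^{-1/q}$. With the lower bound of Theorem 7 we obtain $\mathcal E(b)=\Theta(b^{-1/(q-1)})$, with constants depending on $q$.

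## 4 Summary and open questions

In classification, the minimal empirical risk can be approximated by functions with weak interactions exactly when the class obeys a distribution-free uniform law of large numbers. We have found the optimal rate for every binary class, and the rate up to logarithms for real-valued classifiers. For binary classes, penalized minimization succeeds only under the stronger condition of online learnability.

Some questions remain. Is $\mathcal E(b)$ within universal constant factors of $\lambda(b)/b$ for every binary class and all $b\ge2$? Our bounds leave a gap when the VC dimension is large. Can $\ln^4b$ in Theorem 7 be replaced by $\ln b$? Finally, $Z$ may be as small as $e^{-\beta}$, so direct simulation is slow. Can the optimal trade-off be attained with polynomially many calls to an empirical risk minimizer?

## 5 Appendix

### 5.1 Proof of the free energy theorem

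The following counting lemma will be used again in Section 5.5.

**Lemma 8.** *Let $A$ be $p$-random with $0<p<1$. Let $\mathcal S$ be a family of subsets of $[n]$, and for each $S\in\mathcal S$ let $B_S\subseteq[n]\setminus S$. Put*
$$
\nu(U)=|\{S\in\mathcal S:\ S\subseteq U\subseteq S\cup B_S\}| .
$$
*Then for every nondecreasing function $\kappa\ge0$,*
$$
E\big[1_{\{A\in\mathcal S\}}\,\kappa(|A|)\,(1-p)^{-|B_A|}\big]\le E\big[\kappa(|A|)\,\nu(A)\big].
$$

*Proof.* For $S\in\mathcal S$ we have $\Pr\{A=S\}(1-p)^{-|B_S|}=\Pr\{S\subseteq A\subseteq S\cup B_S\}$. On the last event $\kappa(|S|)\le\kappa(|A|)$. Multiply by $\kappa(|S|)$ and sum over $S$. ∎

**Proof of Theorem 1.** Put $\eta=\beta/n$, so that $1-p=e^{-\eta}$.

*Accuracy.* An empirical risk minimizer vanishes on $\mathbf x_A$ with probability $e^{-\beta L}$, so $f_\beta\le L$.

For the other direction let $\mathcal S$ be the family of realizable sets. For $S\in\mathcal S$ choose $\phi_S$ vanishing on $\mathbf x_S$ and let $B_S=\{i:\phi_S(x_i)=1\}$. Then $|B_S|\ge nL$. If $S\subseteq U\subseteq S\cup B_S$, then $S$ is exactly the set of $i\in U$ with $\phi_S(x_i)=0$. Hence $\nu(U)\le|\mathcal F(\mathbf x_U)|$, and Lemma 8 with $\kappa=1$ gives
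$$
Z\,e^{\beta L}\le E\,|\mathcal F(\mathbf x_A)| .
$$
If the VC dimension is $d\le\beta$, then Sauer's lemma and $np\le\beta$ give
$$
E\,|\mathcal F(\mathbf x_A)|\le\sum_{j=0}^dE\binom{|A|}j=\sum_{j=0}^d\binom njp^j\le\sum_{j=0}^d\frac{\beta^j}{j!}\le\Big(\frac\beta d\Big)^d\sum_{j=0}^d\frac{d^j}{j!}\le\Big(\frac{e\beta}d\Big)^d .
$$

*First differences.* Let $Z'$ be the probability that $A\setminus\{k\}$ is realizable. It does not depend on $x_k$, and $(1-p)Z'\le Z\le Z'$. So $|D^k\ln Z|\le\eta$ and $|D^kf_\beta|\le1/n$.

*Second differences.* Fix $k\ne l$, put $A_0=A\setminus\{k,l\}$, and let $Z_0>0$ be the probability that $A_0$ is realizable. Conditionally on this event, let $u$, $v$ and $t$ be the probabilities that $A_0\cup\{k\}$, $A_0\cup\{l\}$ and $A_0\cup\{k,l\}$ are not realizable. Then $\max\{u,v\}\le t\le1$ and
$$
\frac Z{Z_0}=1-p(1-p)(u+v)-p^2t=(1-pu)(1-pv)\,Q,
$$
where
$$
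Q=1+\frac{p^2(u+v-uv-t)}{(1-pu)(1-pv)} .
$$
Now $Z_0$ depends on neither $x_k$ nor $x_l$, $u$ does not depend on $x_l$, and $v$ does not depend on $x_k$. Therefore $D^lD^k\ln Z=D^lD^k\ln Q$.

The bounds on $t$ imply
$$
-(1-u)(1-v)\le u+v-uv-t\le\min\{u,v\}\,(1-\max\{u,v\})\le\sqrt{u(1-u)\,v(1-v)} .
$$
The number $1-pu=(1-u)+(1-p)u$ is at least $1-u$ and at least $2\sqrt{(1-p)u(1-u)}$, and likewise for $v$. Thus
$$
1-p^2\le Q\le1+\frac{p^2}{4(1-p)}=\cosh^2(\eta/2)\le e^{\eta^2/4}.
$$
The function $-\ln(1-p^2)=\eta-\ln(2-e^{-\eta})$ and its first derivative vanish at $\eta=0$. Its second derivative is $2e^\eta/(2e^\eta-1)^2\le2$. So $\ln Q$ always lies in $[-\eta^2,\eta^2/4]$.

A mixed second difference is at most twice the length of this interval. Hence $|D^lD^kf_\beta|\le5\eta^2/(2\beta)=5\beta/(2n^2)$. The bound on $\mathcal E(b)$ follows with $\beta=2b/5$. ∎

### 5.2 Proof of the lower bound

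Averaging $f$ over the permutations of its arguments increases neither $J(f)$ nor $\|f-L\|_\infty$. In all lower bounds we can therefore assume that $f$ is symmetric.

A *neutral pair* at $z$ consists of the examples $(z,1)$ and $(z,-1)$. Every classifier has total loss $1$ on such a pair. Suppose that $\mathbf x$ contains $w$ neutral pairs at $z$, and let $\mathbf x^\pm$ be obtained by setting these $2w$ labels to $\pm1$. If $f$ is symmetric and $J(f)\le b/n$, then
$$
\frac{f(\mathbf x^+)+f(\mathbf x^-)}2\ge f(\mathbf x)-\frac{bw^2}{2n^2}. \tag{2}
$$
To see this, let $\chi(j)$ be the value of $f$ when $w+j$ of the $2w$ labels are positive. For $|j|<w$, symmetry shows that $\chi(j+1)-2\chi(j)+\chi(j-1)$ is a mixed second difference of $f$. Moreover
$$
\chi(w)+\chi(-w)-2\chi(0)=\sum_{|j|<w}(w-|j|)\big(\chi(j+1)-2\chi(j)+\chi(j-1)\big),
$$
and the weights add up to $w^2$. This proves (2).

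**Proof of Theorem 2.** Let $J(f)\le b/n$ and $\varepsilon=\|f-L\|_\infty$. Take a shattered tree of depth $k=\lambda(b/2)$ with at most $b/2$ distinct points. The points along any one path are distinct, since a repeated point could not receive both labels.

Put $w=\lfloor n/b\rfloor$ and $\theta=wb/n\in[1/2,1]$. Then
$$
\frac wn-\frac{bw^2}{2n^2}=\frac{\theta-\theta^2/2}b\ge\frac3{8b}. \tag{3}
$$
Let $\mathbf x^0$ contain $w$ neutral pairs at each point of the tree. This takes at most $n$ positions, and we fill the rest with arbitrary neutral pairs. Then $L(\mathbf x^0)=1/2$.

Let $\xi_1,\dots,\xi_k$ be independent uniform signs. Obtain $\mathbf x^t$ from $\mathbf x^{t-1}$ by giving the label $\xi_t$ to all members of the $w$ pairs at $z_t(\xi_1,\dots,\xi_{t-1})$. By (2),
$$
Ef(\mathbf x^k)\ge f(\mathbf x^0)-\frac{kbw^2}{2n^2}\ge\frac12-\varepsilon-\frac{kbw^2}{2n^2}.
$$
Since the tree is shattered, $L(\mathbf x^k)\le1/2-kw/n$, so that $f(\mathbf x^k)\le1/2-kw/n+\varepsilon$. With (3) we get $2\varepsilon\ge3k/(8b)$. ∎

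### 5.3 Proof of the theorem on penalized minima

*Lower bound.* Let $n\ge b$ be even, $w=\lfloor n/b\rfloor$ and $k=\min\{\lambda_\infty,\lfloor b/4\rfloor\}$, so that $kw\le n/4$. Take any shattered tree of depth $k$. Let $f$ be a penalized minimum with $J(f)\le b/n$ and $\varepsilon=\|f-L\|_\infty<\infty$. Such a function is automatically symmetric.

We start with a reserve of $n/2$ neutral pairs at one fixed point. In step $t$ we move $w$ pairs from the reserve to $z_t(\xi_1,\dots,\xi_{t-1})$, and then give them the label $\xi_t$.

Before the move the reserve contains $s\ge n/4\ge w$ pairs. For $0\le j\le s$ let $\chi(j)$ be the value of $f$ after moving $j$ of them. As an infimum of affine functions, $\chi$ is concave. Moving neutral pairs does not change $L$, so $\chi(s)\ge\chi(0)-2\varepsilon$. Consequently
$$
\chi(w)\ge\chi(0)-2\varepsilon w/s\ge\chi(0)-8\varepsilon w/n .
$$
All $k$ moves together thus decrease $f$ by at most $2\varepsilon$. The relabelings are controlled by (2), and the argument of Section 5.2 now gives $4\varepsilon\ge3k/(8b)$. Since $\lfloor b/4\rfloor\ge b/8$, the lower bound follows.

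*Upper bound.* If $\lambda_\infty=0$ there is only one classifier, and we take $f=L$. If $\lambda_\infty>b$ we take $f=1/2$. So assume $1\le\lambda_\infty\le b$.

Let $V$ be the space of finitely supported real functions on $\mathcal Z$, with the $\ell_1$-norm and unit vectors $\delta_z$. The function $g(v)=\sup_h\sum_zv(z)h(z)$ is sublinear and 1-Lipschitz, and
$$
L(\mathbf x)=\frac12-\frac1{2n}\,g\Big(\sum_iy_i\delta_{z_i}\Big).
$$
Alon et al. (2021) bound the sequential Rademacher complexity as follows. There is a universal $c\ge1$ such that, for every $T$ and every tree of depth $T$,
$$
E\,g\Big(\sum_{t=1}^T\xi_t\,\delta_{z_t(\xi_1,\dots,\xi_{t-1})}\Big)\le c\sqrt{\lambda_\infty T}. \tag{4}
$$
Put $\eta=b/(4n)$ and define
$$
G(v)=\sup E\Big[g\Big(v+\sum_{t=1}^\tau\xi_t\delta_{z_t}\Big)-\eta\tau\Big],
$$
where the supremum is over all trees and all bounded stopping times $\tau\ge0$. Then $g\le G\le g+G(0)$.

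We first bound $G(0)$. If $\eta\ge1$, then $G(0)=0$ because $g$ is 1-Lipschitz. Otherwise let $T=\lceil c^2\lambda_\infty/\eta^2\rceil\le2c^2\lambda_\infty/\eta^2$, and cut the stopped sum into consecutive blocks of $T$ steps. The block which starts after time $jT$ vanishes unless $\tau>jT$. In that case the conditional expectation of $g$ on this block is at most $c\sqrt{\lambda_\infty T}$. This follows from (4), because by Jensen's inequality completing a stopped block can only increase the expectation. By subadditivity,
$$
E\,g\Big(\sum_{t\le\tau}\xi_t\delta_{z_t}\Big)\le c\sqrt{\lambda_\infty T}\sum_{j\ge0}\Pr\{\tau>jT\}\le c\sqrt{\lambda_\infty T}\Big(1+\frac{E\tau}T\Big)\le c\sqrt{\lambda_\infty T}+\eta E\tau .
$$
In both cases $G(0)\le\sqrt2c^2\lambda_\infty/\eta$. So the function
$$
f(\mathbf x)=\frac12-\frac1{2n}\,G\Big(\sum_iy_i\delta_{z_i}\Big)
$$
satisfies $\|f-L\|_\infty\le2\sqrt2c^2\lambda_\infty/b$.

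As a supremum of convex 1-Lipschitz functions, $G$ is convex and 1-Lipschitz. Hence $M(f)\le1/n$. Also $G$ is a supremum of affine functions, so $f$ is a penalized minimum.

It remains to bound $J(f)$. Put $Q_v(e)=G(v+e)+G(v-e)-2G(v)\ge0$. Starting a tree at $z$ and continuing almost optimally on both branches shows that $Q_v(\delta_z)\le2\eta$. Since $Q_v$ is even and convex, $Q_v(e)\le2\eta$ whenever $\|e\|_1\le1$. For unit vectors $e,e'$ and $v'=v+(e+e')/2$ we obtain
$$
|G(v+e+e')-G(v+e)-G(v+e')+G(v)|=\Big|Q_{v'}\Big(\frac{e+e'}2\Big)-Q_{v'}\Big(\frac{e-e'}2\Big)\Big|\le2\eta .
$$
A mixed second difference of $G(\sum_iy_i\delta_{z_i})$ in the arguments $k$ and $l$ is an alternating sum of four such expressions, with $v=\sum_{i\ne k,l}y_i\delta_{z_i}$. Therefore $|D^lD^kf|\le8\eta/(2n)=b/n^2$. ∎

### 5.4 Proof of the gluing lemma

We use the chain rule of Maurer and Pontil (2018, Section 3.4). It says that if a Banach space valued function $g$ has $(a,b)$-weak interactions, and $F$ is a twice differentiable real function with $\|F'\|\le c_1$ and $\|F''\|\le c_2$, then $F\circ g$ has $(c_1a,\,c_1b+c_2a^2)$-weak interactions.

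Apply this in $\ell_\infty^K$ to $F(v)=\pm\beta^{-1}\ln\sum_i\rho_ie^{\pm\beta v_i}$, with fixed weights $\rho_i>0$. The first derivative is an expectation and the second is $\pm\beta$ times a covariance, so $c_1=1$ and $c_2=\beta$. Thus, if $g_1,\dots,g_K$ have $(a,b)$-weak interactions, then
$$
\pm\frac1\beta\ln\sum_{i=1}^K\rho_ie^{\pm\beta g_i}\quad\text{has }(a,\,b+\beta a^2)\text{-weak interactions.} \tag{5}
$$

**Proof of Lemma 5.** Let $U$ be $q$-random with $q=2m/n\le1/2$. For $\mathbf u,\mathbf x\in\mathcal X^n$ define
$$
\Psi_U(\mathbf u,\mathbf x)=\Big(2^{-|U|}\sum_{S\subseteq U}e^{-\beta g_{S,\mathbf u_S}(\mathbf x)}\Big)^{-1},\qquad\Theta(\mathbf u,\mathbf x)=\frac1\beta\ln E\,\Psi_U(\mathbf u,\mathbf x),
$$
and put $f(\mathbf x)=\Theta(\mathbf x,\mathbf x)$.

A uniformly random subset of $U$ is distributed as $A$. With this coupling $\Psi_U(\mathbf x,\mathbf x)=1/E[e^{-\beta g_A(\mathbf x)}\mid U]$. Jensen's inequality gives
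$$
\frac1{E\,e^{-\beta g_A(\mathbf x)}}\le E\,\Psi_U(\mathbf x,\mathbf x)\le E\,e^{\beta g_A(\mathbf x)},
$$
which proves the two inequalities of the lemma.

To bound the interactions, observe that $\Psi_U$ depends on $\mathbf u$ only through $\mathbf u_U$. Dropping the terms with $k\in S$ from the sum shows that
$$
0<\Psi_{U\cup\{k\}}\le2\Psi_U . \tag{6}
$$
Put $s=2q/(1-q)\le8m/n$. We consider the different kinds of differences of $\Theta$ in turn.

*Differences in $\mathbf x$.* By two applications of (5), the function $\Theta(\mathbf u,\cdot)$ has $(a,\,b+2\beta a^2)$-weak interactions.

*One difference in $\mathbf u$.* Let $Z_+$ and $Z_-$ be the conditional expectations of $\Psi_U$ given $k\in U$ and given $k\notin U$. Then
$$
E\Psi_U=(1-q)Z_-\,(1+se^{\zeta}),\qquad\zeta=\ln\frac{Z_+}{2Z_-}.
$$
Here $\zeta\le0$ by (6), and $Z_-$ does not depend on $u_k$. So a first difference of $\Theta$ in $u_k$ is at most $s/\beta$.

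*One difference in $\mathbf u$ and one in $\mathbf x$.* Modifying $x_l$ changes each of $\ln Z_+$ and $\ln Z_-$ by at most $\beta a/n$, and hence changes $\zeta$ by at most $2\beta a/n$. The function $\zeta\mapsto\ln(1+se^\zeta)$ is $s$-Lipschitz on $\zeta\le0$. So a mixed difference of $\Theta$ in $u_k$ and $x_l$ is at most $4sa/n$.

*Two differences in $\mathbf u$.* For $k\ne l$ let $Z_0$ be the conditional expectation of $\Psi_U$ given $k,l\notin U$. Splitting according to $U\cap\{k,l\}$ and using (6), we get
$$
E\Psi_U=(1-q)^2Z_0\,(1+v_k+v_l+v_{kl}),\qquad0\le v_k,v_l\le s,\quad0\le v_{kl}\le s^2 .
$$
Here $Z_0$ depends on neither $u_k$ nor $u_l$, $v_k$ does not depend on $u_l$, and $v_l$ does not depend on $u_k$. Since
$$
\Big|\ln\frac{1+v_k+v_l+v_{kl}}{(1+v_k)(1+v_l)}\Big|\le\ln(1+s^2)\le s^2,
$$
a mixed difference of $\Theta$ in $u_k$ and $u_l$ is at most $4s^2/\beta$.

Finally, modifying the $k$-th argument of $f$ amounts to modifying first $u_k$ and then $x_k$ in $\Theta$. So $D^kf$ is a sum of two first differences of $\Theta$, and $D^lD^kf$ is a sum of four mixed differences. This gives $|D^kf|\le a/n+s/\beta\le a'/n$ and
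$$
|D^lD^kf|\le\frac{b+2\beta a^2}{n^2}+\frac{8sa}n+\frac{4s^2}\beta\le\frac{b+2\beta a^2+64ma+256m^2/\beta}{n^2}\le\frac{b+4\beta a'^2}{n^2}.\qquad∎
$$

### 5.5 Proof of the chaining theorem

Put
$$
t_0=\lceil2^rb\rceil,\qquad\Sigma=\sum_{j=1}^r2^{-j}\sqrt{H_j},\qquad m_j=\frac{b\sqrt{H_j}}{3000\,\Sigma}.
$$
Then $0<m_j\le t_0$.

We may assume $n\ge4t_0$. Indeed, a function on $\mathcal X^{tn}$ gives one on $\mathcal X^n$ if each argument is repeated $t$ times. This does not change $L$. It preserves $(a,b)$-weak interactions, because a first difference becomes a sum of $t$ first differences and a mixed difference becomes a sum of $t^2$ mixed differences.

For $1\le j\le r+1$ call a nonempty class $\mathcal G$ *$j$-admissible* if its members take values in $[-2^{-j},2^{-j}]$ and $\ln N_{\mathcal G}(2^{-i-3},t_0)\le H_i$ for $j\le i\le r$. With a universal constant $C_0$, to be fixed below, let
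$$
b_j=3000\sum_{i=j}^r2^{-i}m_i,\qquad\varepsilon_j=2^{-r-1}+2C_0\sum_{i=j}^r\frac{2^{-i}H_i}{m_i}.
$$

**Claim.** *For every $j$-admissible class $\mathcal G$ there is a function $f$ with $(36\cdot2^{-j},\,b_j)$-weak interactions and $\|f-L_{\mathcal G}\|_\infty\le\varepsilon_j$.*

The class $\mathcal F-1/2$ is 1-admissible, $b_1=b$, and $\varepsilon_1=2^{-r-1}+6000\,C_0\Sigma^2/b$. So the claim implies Theorem 6.

We prove the claim by downward induction on $j$. For $j=r+1$ take $f=0$. Now let $j\le r$, let $\mathcal G$ be $j$-admissible, and abbreviate
$$
\gamma=2^{-j},\qquad m=m_j,\qquad\beta=\frac m{2\gamma},\qquad N(t)=N_{\mathcal G}(\gamma/8,t).
$$
The function $N$ is nondecreasing, with $N(0)=1$ and $N(1)\le16$. Intersecting partitions shows that $N(t+t')\le N(t)N(t')$.

*Construction.* Given $S\subseteq[n]$ and $\mathbf u\in\mathcal X^S$, partition $\mathcal G$ into nonempty cells $\mathcal G_1,\dots,\mathcal G_K$ of diameter at most $\gamma/8$ on $\mathbf u$, with $K\le N(|S|)$. Choose $c_i\in\mathcal G_i$. Let $T$ denote truncation to $[-\gamma/2,\gamma/2]$ and put
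$$
\mathcal G_i'=\{T\circ(\phi-c_i):\ \phi\in\mathcal G_i\}.
$$
Passing to a subclass, subtracting a fixed function and truncating do not increase the numbers $N_{\mathcal G}(\alpha,t)$. So $\mathcal G_i'$ is $(j+1)$-admissible. Let $f_i$ be the function which the induction hypothesis provides for it, and define
$$
g_{S,\mathbf u}=-\frac1\beta\ln\sum_{i=1}^Ke^{-\beta(\bar c_i+f_i)} .
$$
Each $\bar c_i+f_i$ has $(20\gamma,b_{j+1})$-weak interactions. By (5), $g_{S,\mathbf u}$ has $(20\gamma,\,b_{j+1}+400\beta\gamma^2)$-weak interactions.

Let $f$ be the function given by Lemma 5. Its parameters are $20\gamma+8m/\beta=36\gamma$ and
$$
b_{j+1}+(400+4\cdot36^2)\beta\gamma^2=b_{j+1}+2792\,m\gamma\le b_j .
$$

*Accuracy.* Fix $\mathbf x$. For each $S\subseteq[n]$ consider the pairs $\phi,\phi'\in\mathcal G$ with $|\phi-\phi'|\le\gamma/8$ on $\mathbf x_S$. Choose such a pair $(\phi_S,\phi'_S)$ for which the set
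$$
B_S=\{i\in[n]:\ |\phi_S(x_i)-\phi_S'(x_i)|>\gamma/2\}
$$
has the largest cardinality. This set is disjoint from $S$.

Take $\mathbf u=\mathbf x_S$ in the construction. For $\phi\in\mathcal G_i$, the functions $\phi$ and $c_i+T\circ(\phi-c_i)$ differ in at most $|B_S|$ positions of the sample, and there by at most $2\gamma$. So $\min_i(\bar c_i+L_{\mathcal G_i'})(\mathbf x)$ is within $2\gamma|B_S|/n$ of $L_{\mathcal G}(\mathbf x)$. Also $g_{S,\mathbf u}$ is within $\beta^{-1}\ln K$ of $\min_i(\bar c_i+f_i)$. Hence
$$
|g_S(\mathbf x)-L_{\mathcal G}(\mathbf x)|\le\varepsilon_{j+1}+\frac{2\gamma|B_S|}n+\frac{\ln N(|S|)}\beta . \tag{7}
$$

We will apply Lemma 8 to the family of all subsets of $[n]$, so we need a bound on $\nu(U)$. Partition $\mathcal G$ into at most $N(|U|)$ cells of diameter at most $\gamma/8$ on $\mathbf x_U$. If $S\subseteq U\subseteq S\cup B_S$, then $|\phi_S-\phi_S'|$ is at most $\gamma/8$ on $\mathbf x_S$ and exceeds $\gamma/2$ on $\mathbf x_{U\setminus S}$. Replacing $\phi_S$ and $\phi'_S$ by other members of their cells changes this function by at most $\gamma/4$ on $\mathbf x_U$. Since $\gamma/8+\gamma/4<\gamma/2$, the two cells determine $S$. Thus $\nu(U)\le N(|U|)^2$.

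Let $A$ be $p$-random with $p=m/n=2\beta\gamma/n$. From (7), the inequality $e^p\le(1-p)^{-1}$ and Lemma 8 we obtain
$$
E\,e^{\beta|g_A(\mathbf x)-L_{\mathcal G}(\mathbf x)|}\le e^{\beta\varepsilon_{j+1}}E\big[N(|A|)(1-p)^{-|B_A|}\big]\le e^{\beta\varepsilon_{j+1}}E\,N(|A|)^3 .
$$
Put $\theta=t_0^{-1}\ln N(t_0)$. Submultiplicativity gives $\theta\le\ln16$ and $N(t)\le e^{\theta(t_0+t)}$ for all $t$. Since $|A|$ is binomial with mean $m\le t_0$,
$$
\ln E\,N(|A|)^3\le3\theta t_0+m(e^{3\theta}-1)\le C_0\theta t_0\le C_0H_j,
$$
where $C_0=3+(16^3-1)/\ln16$. The two inequalities of Lemma 5 now give
$$
|f(\mathbf x)-L_{\mathcal G}(\mathbf x)|\le\varepsilon_{j+1}+C_0H_j/\beta=\varepsilon_j .\qquad∎
$$

### 5.6 Proof of the comparison with Rademacher averages

*Lower bound.* In classification
$$
R_m=\sup_{z_1,\dots,z_m}E\sup_{h\in\mathcal H}\frac1{2m}\sum_{i=1}^m\xi_ih(z_i).
$$
Let $n=2m$ and start with one neutral pair at each $z_i$, so that $L=1/2$. Give both members of the $i$-th pair the label $\xi_i$, one pair after another. By (2) with $w=1$, the expectation of a symmetric $f$ with $J(f)\le b/n$ decreases in total by at most $mb/(2n^2)=b/(8m)$. The expectation of $L$ decreases by $E\sup_h(2m)^{-1}\sum_i\xi_ih(z_i)$. Hence $2\mathcal E_{2m}(b)\ge R_m-b/(8m)$ for every $m$, and so $2\mathcal E(b)\ge R^*(b)$.

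*Upper bound.* We pass from Rademacher averages to covering numbers through the fat-shattering dimension, as in Srebro, Sridharan and Tewari (2010).

Let $\operatorname{fat}(\gamma)$ be the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and levels $s_1,\dots,s_k$ with the following property: for every $\xi\in\{-1,1\}^k$ some $\phi\in\mathcal F$ satisfies $\xi_i(\phi(x_i)-s_i)\ge\gamma$ for all $i$. The bound of Alon et al. (1997) on covering numbers in the supremum norm, used with radius $\alpha/2$, gives for $0<\alpha\le1$ and $t\ge1$
$$
\ln N_{\mathcal F}(\alpha,t)\le C\big(1+\operatorname{fat}(\alpha/8)\big)\ln^2(2t/\alpha). \tag{8}
$$

Put $\varepsilon=R^*(b)+1/b$. Since $R^*(b)\ge0$, we have $b\varepsilon\ge1$. If $\varepsilon>2^{-9}$ the constant function $1/2$ proves the assertion, so assume $\varepsilon\le2^{-9}$.

Suppose that $k\ge1$ points are shattered with margin $\gamma\ge4\varepsilon$. Repeat each of them $t=\lfloor\gamma^2/(12\varepsilon^2)\rfloor$ times, and note that $t\ge\gamma^2/(24\varepsilon^2)$. Since $E|\xi_1+\dots+\xi_t|\ge\sqrt{t/3}$,
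$$
2\varepsilon\le\frac\gamma{\sqrt{3t}}\le R_{kt}\le\varepsilon+\frac b{kt}.
$$
It follows that
$$
\operatorname{fat}(\gamma)\le24\,b\varepsilon/\gamma^2\qquad\text{for }\gamma\ge4\varepsilon . \tag{9}
$$

Let $r$ be the largest integer with $2^{-r-6}\ge4\varepsilon$. Then $r\ge1$, $2^{-r}<512\,\varepsilon$ and $2^r\le b$. We use Theorem 6 with $b\ln^4b$ in place of $b$. The number of points $\lceil2^rb\ln^4b\rceil$ and the inverse scales $2^{j+3}$ are bounded by a fixed power of $b$. By (8), (9) and $b\varepsilon\ge1$ we can therefore take $H_j=C\,4^j\,b\varepsilon\ln^2b$ for $j\le r$. Since $r\le\log_2b$, we conclude that
$$
\mathcal E(b\ln^4b)\le256\,\varepsilon+\frac{C\,r^2\,b\varepsilon\ln^2b}{b\ln^4b}\le C\varepsilon .\qquad∎
$$

### 5.7 Table of notation

| Symbol | Meaning | Section |
|---|---|---|
| $\mathcal F$, $\bar\phi$ | loss class, empirical risk of $\phi$ | 1 |
| $L$, $L_{\mathcal F}$ | minimal empirical risk | 1 |
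| $D^k$, $M$, $J$ | partial difference and the two seminorms | 1 |
| $\mathcal E_n(b)$, $\mathcal E(b)$ | best error with interaction parameter $b$ | 1 |
| $\mathcal H$, $d$ | set of classifiers, VC dimension | 2.1 |
| $\lambda(N)$, $\lambda_\infty$ | Littlestone dimension on $N$ points, and unrestricted | 2.1 |
| $Z$, $f_\beta$ | probability of realizability and its free energy | 2.2 |
| $\mathcal E^{\rm pen}(b)$ | best error of a penalized minimum | 2.4 |
| $N_{\mathcal F}(\alpha,t)$ | number of cells of diameter $\alpha$ on $t$ points | 2.5 |
| $R_m$, $R^*(b)$ | worst-case Rademacher average and its transform | 2.5 |
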